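# Phase Quantization Makes Beam Alignment Exponentially Faster in mmWave Communications

Claude

*Autonomous unpublished manuscript*

**Abstract.** A millimeter wave (mmWave) channel has few paths, so one hopes to find the best of $K$ steering beams from far fewer than $K$ signal-strength readings. Qin et al. obtained a regret bound of this kind under curvature and smoothness assumptions. With exact DFT beams, no such bound holds for all sparse channels: a few paths can cancel each other's sidelobes and hide the best beam for $K^{\Omega(1)}$ rounds.

We prove that this obstruction disappears when the same beams are rounded to $b$-bit phases, for any fixed $b\ge2$. The quantization lobes of a rounded beam carry scaled copies of the responses of many other beams. As a result, polylogarithmically many beams of the unmodified codebook predict the strength of all $K$ beams, for every $k$-path channel. No separation, grid or identifiability condition is needed. For $N$ antennas, bounded oversampling and peak signal-to-noise ratio $\rho^2$, the minimax regret is $\tilde\Theta(\min\{T,N/\rho\}+\sqrt T)$ for each fixed $k\ge2$, and a simple algorithm attains it. Without rounding, the regret is $\Omega(\min\{T,N/\rho^{1/k}\})$. We also obtain guarantees for the PR-ETC and PR-Greedy algorithms that are polylogarithmic in $K$.

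## I. Introduction

A mmWave link needs a narrow beam to close its budget. Narrow beams require large codebooks, and the time spent searching a codebook is lost to data. Many radios must also search within a fixed codebook, and they learn only the received signal strength (RSS) of each beam they try.

Qin, Duong, Li and Zhang [1] proposed to exploit propagation physics in this setting. They treat the RSS in decibels as the reward of a bandit parametrized by $k$ paths. Since every beam has sidelobes, a reading taken in a wrong direction still carries information about the right one. Their algorithms, PR-ETC and PR-Greedy, work well on ray-traced and measured data. This raises a basic question: *can a fixed steering codebook align every sparse channel at a cost that is essentially independent of its size?*

Two difficulties stand in the way.

(1) The known guarantees are conditional. The $O(T^{2/3})$ bound for PR-ETC hides curvature and Lipschitz constants whose dependence on the array is uncontrolled. The bound for PR-Greedy allows $\Omega(K)$ suboptimal plays, and [1] conjectures that this dependence can be removed.

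(2) For exact DFT beams the answer is no. Nearby paths can act as a taper across the array, producing a strong peak with almost no sidelobes.

Digital phase shifters, however, round each weight to one of $2^b$ values. The resulting *quantization lobes* are normally treated as a defect. We show that they make the answer yes. Our contributions are as follows.

- **A structure theorem.** Index the rounded beams by the odd residues modulo $2K$. For every sparse channel, every beam $y$ and most primes $m$ in a suitable set, beam $m^{-1}y$ receives approximately $\pm1/m$ times the signal of beam $y$ (Theorem 1). The prime may be as large as $K/\mathrm{polylog}\,K$, so one probe reports on a $1/\mathrm{polylog}\,K$ fraction of the codebook.
- **An optimal algorithm.** PR-Lobe needs no search over channel parameters and tolerates model error (Theorem 2). Its regret is minimax optimal in $N$, $T$ and $\rho$ up to logarithms. At high SNR it needs polylogarithmically many exploration rounds, whereas exact beams require polynomially many (Theorem 4).
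- **Guarantees for the algorithms of [1].** On the rounded codebook, PR-ETC needs no curvature or Lipschitz assumption. The conjecture on PR-Greedy holds up to logarithms after a polylogarithmic warm start (Theorem 3).

## II. Related Work

Bandit methods for beam alignment often assume a shape for the reward, such as unimodality [2]. Our reward model is that of [1], whose greedy analysis builds on [3]. Bandit phase retrieval on the unit ball has regret $\tilde\Theta(N\sqrt T)$ [4], which is polynomial in the array size.

Few measurements are known to suffice when the probing beams can be *designed*. Examples are the randomized multi-armed beams of Agile-Link [5], which uses $O(k\log N)$ measurements, sparse-graph codes [6], and low-resolution training sequences [7]. We use only the steering beams that carry data, and we compete with the exact best of them. Steinmetzer et al. [8] found experimentally that a random subset of a commercial router's built-in sectors suffices to select a sector. We know of no earlier polylogarithmic guarantee for a steering codebook that covers all $k$-path channels.

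Several ingredients are classical. The harmonic description of quantization lobes is textbook material [9], and their self-similarity is a form of the Kubert identities [10]. Our median decoder follows CountSketch [11]. Lemma 4(b) adapts a divisor argument used for modular hyperbolas [12]. The proof of Proposition 1 uses the Halász–Kós method (see [13]) and an argument of Helson–Lowdenslager type [14]. The lower bounds for exact beams combine cosine windows with a standard testing argument, and are included for contrast. The main new step is to show that no sparse channel can mask or imitate most of the lobes.

## III. Problem Formulation

### A. System Model

Write $e(t)=\exp(2\pi\jmath t)$, where $\jmath$ is the imaginary unit, and let $\|t\|$ be the distance from $t$ to the nearest integer. A uniform linear array has $N=2\bar N+1\ge21$ elements. A *$k$-path channel* is a nonzero vector
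$$h_n=\sum_{i=1}^k\beta_i\,e(-n\theta_i),\qquad |n|\le\bar N .$$
The gains $\beta_i\in\mathbb C$ and spatial frequencies $\theta_i\in\mathbb R/\mathbb Z$ are arbitrary.

The number of beams $K$ is a power of two with $2N\le K\le LN$, so $L$ bounds the oversampling. Put $P=2K$ and $\ell=\ln P$. Let $\mathcal G$ be the multiplicative group of odd residues modulo $P$. Beam $a\in\mathcal G$ points at $a/P$, the center of one of $K$ equal cells. The *exact* DFT beam has response
$$H_a=H(a/P),\qquad H(x)=\sum_n h_n\,e(nx).$$

Let $q=2^b$ with $4\le q\le K$. Define $Q(t)=e([qt]/q)$, where $[\cdot]$ is the nearest integer, with ties going to the even one. The *rounded* beam has response
$$Y(a)=\sum_n h_n\,Q(na/P),\qquad\text{and we put}\quad A=\max_{a\in\mathcal G}|Y(a)|.$$
Unless stated otherwise, $C,c>0$ and the constants in $O(\cdot)$ depend only on $b$.

### B. Beam Alignment as a Parametric Bandit Problem

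In round $t$ the learner plays $a_t\in\mathcal G$ and observes $r_t=R(a_t)+\eta_t$, with independent $\eta_t\sim\mathcal N(0,\sigma^2)$. Its regret is
$$\mathrm{Regret}_T=\sum_{t=1}^T\Big(\max_aR(a)-R(a_t)\Big).$$
Up to a change of units, [1] takes $R=\ln|Y|$. We allow more.

**Assumption 1 (Dynamic range).** For some $\rho\in[20,\infty]$, every beam satisfies $\big|e^{R(a)}-|Y(a)|\big|\le A/\rho$.

The model of [1] is the case $\rho=\infty$. A receiver with noise floor $\nu$ has
$$R(a)=\tfrac12\ln\big(|Y(a)|^2+\nu^2\big),\tag{1}$$
and one may take $\rho=A/\nu$. Unmodeled scattering of amplitude at most $A/\rho$ is covered too.

Let $\Delta=\max R-\min R$, which plays the role of $R_{\max}$ in [1]. Under (1), $\Delta\le\ln(1+A/\nu)$.

Apart from $\rho$ and $\Delta$, our bounds involve the channel only through its *spread*
$$s(h)=kK\|h\|_\infty/A .$$
Always $s(h)\ge2k$. If the best beam collects a constant fraction of $N\max_i|\beta_i|$, then $s(h)=O(k^2L)$. The spread stays bounded even when paths nearly cancel.

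**Proposition 1.** *For all $k$, $b\ge2$ and $L$ there are $s_*$ and $K_0$ such that every $k$-path channel has $s(h)\le s_*$ whenever $K\ge K_0$. If $2^b\ge2^{13}k^4$, then $s(h)\le2^{11}k^5L$ for all $K$.*

From now on $s$ is a known upper bound on the spread, such as $s_*$. All proofs are in the Appendix.

## IV. Algorithms

### A. Reading the Codebook through Its Quantization Lobes

For integers $\lambda\equiv1\pmod q$, let $\chi(\lambda)=(-1)^{(\lambda-1)/q}$. Since $q$ is even, $\chi$ is multiplicative. The Fourier expansion of the quantizer shows that $Y(a)$ is approximately proportional to
$$\sum_{\lambda\equiv1\ (q)}\frac{\chi(\lambda)}{\lambda}H_{\lambda a}.$$
The terms with $m\mid\lambda$ reproduce the same expansion at beam $ma$, scaled by $\chi(m)/m$. The other terms are interference, and they include the main lobe $\lambda=1$. We show that for most primes $m$ the scaled copy can be read accurately.

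Let $C_0$ be a sufficiently large constant depending on $b$. For $\varepsilon\in(0,1]$, call a scale $M$ *admissible* if
$$\frac{C_0k^2s\ell^3}{\varepsilon}\le M\le M_\varepsilon:=\frac{\varepsilon^2K}{C_0k^3s^2\ell^4}.\tag{2}$$
Let $\mathcal M$ be the set of primes $m\equiv1\pmod q$ in $(M/2,M]$. By the prime number theorem for progressions, $|\mathcal M|\ge cM/\ln M$. We also allow the *trivial* scale, with $M=1$ and $\mathcal M=\{1\}$.

Given probes $a_1,\dots,a_{n_0}$, let $I_y$ be the set of indices $t$ such that $ma_t=y$ in $\mathcal G$ for some $m\in\mathcal M$. Denote this $m$ by $m_t(y)$.

**Theorem 1.** *Let $M$ be admissible or trivial.*

*(a) For every $k$-path channel with $s(h)\le s$ and every $y\in\mathcal G$, at least $15/16$ of the $m\in\mathcal M$ satisfy*
$$\big|m\chi(m)\,Y(m^{-1}y)-Y(y)\big|\le\varepsilon A.\tag{3}$$

*(b) Draw $n_0\ge C_0k(K/|\mathcal M|)\ln(P/\delta)$ probes independently and uniformly. With probability at least $1-\delta$, the following holds simultaneously for all such channels and all $y$: we have $|I_y|\ge n_0|\mathcal M|/(2K)$, and (3) holds with $m=m_t(y)$ for at least $3/4$ of the $t\in I_y$.*

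**Remark 1.** Fix $k,b,L,\varepsilon$, let $K$ be large, and take $M=M_\varepsilon$. Then a single set of $O(\log^6K)$ beams serves all channels. For each beam $y$, the median of $m_t(y)|Y(a_t)|$ over $t\in I_y$ is within $\varepsilon A$ of $|Y(y)|$.

### B. Regret Guarantee for PR-Lobe

PR-Lobe uses these medians to shortlist beams. It then runs the standard bandit algorithm MOSS [15, Ch. 9] on the shortlist.

> **Algorithm 1: PR-Lobe**
>
> **Input:** $K,b,k,s,\rho,\sigma,T$.
>
> 1. Set $\varepsilon=1/20$ and $M=\min\{\rho/20,M_\varepsilon\}$. If this scale is not admissible, use the trivial one.
> 2. Draw $n_0=\lceil C_0k(K/|\mathcal M|)\ln(PT)\rceil$ uniform probes. Play each $\lceil4000\sigma^2\rceil$ times, and record its average reward $\bar r_t$.
> 3. For each beam $y$, set $Z(y)=\operatorname{median}\{m_t(y)e^{\bar r_t}:t\in I_y\}$, or $Z(y)=0$ if $I_y$ is empty.
> 4. For the remaining rounds, run MOSS on $\{y:Z(y)\ge\frac12\max Z\}$.

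**Theorem 2.** *Under Assumption 1, for every $k$-path channel with $s(h)\le s$, PR-Lobe satisfies*
$$\mathbb E\,\mathrm{Regret}_T\le C\sigma\ell\sqrt{sT}+C(1+\Delta)(1+\sigma^2)\,k^3s\ell^3\Big(\frac K\rho+k^3s^2\ell^4\Big)\ln(PT).$$

For fixed $k,b,L,\sigma$, Proposition 1 turns this into $\tilde O\big(\sqrt T+(1+\Delta)(1+N/\rho)\big)$ for all $k$-path channels. (If $K<K_0$, run MOSS on all beams.) In the model of [1], the dependence on the array and codebook sizes is therefore polylogarithmic.

**Remark 2.** Each probe contributes to $|\mathcal M|$ medians, so Step 3 takes $O(kK\log(KT))$ operations. The grid search in [1] takes time exponential in $k$.

### C. Regret Guarantees for PR-ETC and PR-Greedy

Here we adopt the setting of [1]. The reward is $R=\ln|Y|$, and the true channel lies in a known finite class $\mathcal F$ of $k$-path channels with finite rewards. Let $s$ bound their spreads.

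PR-ETC plays $n_0$ uniform probes, fits a member of $\mathcal F$ by least squares, and commits to its best beam. PR-Greedy refits in every round and plays the best beam of the fit. The class is *$\gamma$-self-identifiable* if, whenever a truly suboptimal beam is optimal for some member of $\mathcal F$, that member mispredicts its reward by at least $\gamma$.

**Theorem 3.** *On the rounded codebook the following hold, where $\tilde O$ hides polynomials in $k,s,\sigma$ and $\ln(KT|\mathcal F|)$.*

*(a) With a suitable $n_0$, PR-ETC has expected regret $\tilde O((1+\Delta)T^{4/5})$ for $T\le K$, and $\tilde O((1+\Delta)T^{5/6})$ for all $T$.*

*(b) Start PR-Greedy with a suitable number $n_0=\tilde O(1)$ of uniform probes. With probability at least $1-2/T$, every later beam has $|Y(a_t)|\ge A/2$. Under $\gamma$-self-identifiability, on the same event, the total number of suboptimal plays is $\tilde O(1+\gamma^{-2})$.*

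The exponents in (a) are larger than the $2/3$ of [1], but they require no assumption on the reward landscape.

## V. Performance Limits

Under the noise-floor model (1), consider the $k$-path channels with $\rho\le A/\nu\le2\rho$. Let $\mathfrak R_b$ be the minimax expected regret over this class. Define $\mathfrak R_{\rm exact}$ in the same way, with $H_a$ in place of $Y(a)$. In this section and its proofs, constants may also depend on $k$, $L$ and $\sigma>0$.

**Theorem 4.** *Let $k\ge2$ and $20\le\rho<\infty$.*

*(a) For each fixed $b\ge2$, up to powers of $\log(NT\rho)$,*
$$\mathfrak R_b=\tilde\Theta\big(\min\{T,N/\rho\}+\sqrt T\big).$$

*(b) $\mathfrak R_{\rm exact}\ge c\min\{T,N/\rho^{1/k}\}-1$.*

*(c) With exact beams, no noise floor and $k\ge4$, every policy has expected regret at least $c\min\{T,N^{1-1/(k-2)}\}-1$ on some $k$-path channel with $\Delta=O(\log N)$.*

Take $\rho=N$, so that the far sidelobes of a single path are near the noise floor. With exact beams, the worst-case regret is linear for about $N^{1-1/k}$ rounds. With rounded beams, the average regret is small after polylogarithmically many rounds. Part (c) and Theorem 2 give the same exponential separation in the reward model of [1].

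The separation is between codebooks. An array with exact phase shifters can obtain the benefit by rounding its weights on purpose.

## VI. Conclusion

Rounding gives a DFT codebook a multiplicative self-similarity that no sparse channel can hide. This yields alignment in polylogarithmic time at high SNR and determines the minimax regret up to logarithms.

The results are asymptotic. The constants are large, and we claim no gain for a 16-element array. Four questions remain open: (1) the optimal dependence on $k$, $b$ and $L$, including an explicit $s_*$ for small $b$; (2) codebooks that are uniform in angle, as in [1], and planar arrays; (3) PR-Greedy without a warm start; (4) tracking of moving users.

## Appendix

Write $|z|_P=P\|z/P\|$ and $g(z)=1/(1+|z|_P)$, so that $\sum_{z\bmod P}g(z)\le3\ell$. Let $z_i$ be an integer nearest to $P\theta_i$. Put $E=K\|h\|_\infty$, so that $s(h)\le s$ means $kE\le sA$. Finally, let
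$$U=\{\lambda\in\mathbb Z:|\lambda|<K,\ \lambda\equiv1\!\!\pmod q\}.$$
This set represents each residue modulo $P$ that is congruent to $1$ modulo $q$ exactly once.

### A. Auxiliary Tools for Sparse Channels

**Lemma 1 (Envelope).** *Every $k$-path channel satisfies $|H_z|\le8E\sum_ig(z-z_i)$. In particular, $\sum_{z\in\mathcal G}|H_z|\le24kE\ell$.*

*Proof.* We first show that
$$|H(x)|\le\|h\|_\infty\sum_i\min\{N,\|x-\theta_i\|^{-1}\}.\tag{4}$$
This is trivial if $\sum_i\|x-\theta_i\|^{-1}\ge N$.

Otherwise, put $w_i=e(x-\theta_i)$ and $d_i=\lfloor\|x-\theta_i\|^{-1}\rfloor$. The points $1,w_i,\dots,w_i^{d_i}$ leave no gap longer than a half circle, so their convex hull contains $0$. Hence some polynomial of degree at most $d_i$, with nonnegative coefficients summing to one, vanishes at $w_i$. Let $\sum_{l=0}^dp_lw^l$ be the product of these polynomials, where $d=\sum_id_i<N$.

The sequence $u_n=h_ne(nx)=\sum_i\beta_iw_i^n$ satisfies $\sum_lp_lu_{n+l}=0$. Therefore
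$$H(x)=\sum_lp_l\Big(\sum_{n=-\bar N}^{\bar N}u_n-\sum_{n=-\bar N}^{\bar N-d}u_{n+l}\Big).$$
Each bracket reduces to $d$ terms, so $|H(x)|\le d\|h\|_\infty$. This proves (4).

If $|z-z_i|_P\ge1$, then $P\|z/P-\theta_i\|\ge|z-z_i|_P-\frac12\ge1/(4g(z-z_i))$. If $z\equiv z_i$, use $N\le K$. The lemma now follows from (4). ∎

**Lemma 2 (Harmonic expansion).** *With $c_q=(q/\pi)\sin(\pi/q)\in(0,1)$,*
$$Y(a)=c_q\sum_{\lambda\in U}\frac{\chi(\lambda)}\lambda H_{\lambda a}+O(kE\ell/K).\tag{5}$$
*Consequently, if $s(h)\le s$, at most $Cs\ell^2$ beams have $|Y(a)|\ge A/4$.*

*Proof.* Let $D=P/q$, an even power of two, and let $Q^+(u)=e(\lfloor u/D+\frac12\rfloor/q)$. Since $a$ is odd, $Q(na/P)$ and $Q^+(na)$ can differ only when $n\equiv D/2\pmod D$. There are at most $N/D+1\le q/2$ such antennas, and each weight changes by at most $2\pi/q$. So replacing $Q$ by $Q^+$ changes $Y(a)$ by at most $\pi E/K$.

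We have $Q^+(u+D)=e(1/q)Q^+(u)$, and $Q^+=1$ on $[-D/2,D/2)$. Hence $Q^+(u)=\sum_{\lambda\in U}f_\lambda e(\lambda u/P)$, where
$$f_\lambda=\frac1D\sum_{u=-D/2}^{D/2-1}e(-\lambda u/P)=c_q\chi(\lambda)\frac\pi P\Big(\cot\frac{\pi\lambda}P+\jmath\Big)=\frac{c_q\chi(\lambda)}\lambda+O(1/P).$$
Thus $\sum_nh_nQ^+(na)=\sum_\lambda f_\lambda H_{\lambda a}$. The residues $\lambda a$ are distinct, so Lemma 1 bounds the total error and gives (5).

Multiplication by $\lambda$ permutes $\mathcal G$. Summing absolute values in (5) therefore gives $\sum_a|Y(a)|\le CkE\ell^2\le CsA\ell^2$, which proves the last claim. ∎

For $y\in\mathcal G$ and a residue $w$, define the interference
$$J_m(y,w)=\sum_{\lambda\in U,\ m\nmid\lambda}\frac{g(\lambda m^{-1}y-w)}{|\lambda|}.$$
It does not depend on the channel.

**Lemma 3 (Self-similarity).** *For positive $m\in U$ and $y\in\mathcal G$,*
$$\big|m\chi(m)Y(m^{-1}y)-Y(y)\big|\le\frac{CmkE\ell}K+8Em\sum_{i=1}^kJ_m(y,z_i).$$

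*Proof.* Apply (5) at $a=m^{-1}y$ and multiply by $m\chi(m)$. The terms $\lambda=m\mu$ become
$$c_q\sum_{\mu\in U,\ |\mu|<K/m}\frac{\chi(\mu)}\mu H_{\mu y}.$$
This is the expansion (5) of $Y(y)$ without its terms $|\mu|\ge K/m$. Those terms total at most $(m/K)\sum_z|H_z|\le24mkE\ell/K$. The terms with $m\nmid\lambda$ are bounded by Lemma 1. ∎

### B. Auxiliary Tools from Number Theory

Here $4\le M<K$, and $\mathcal M$ is the set of primes $m\equiv1\pmod q$ in $(M/2,M]$.

**Lemma 4 (Counting).** *Let $u$ be an odd integer, $w$ an integer, and $X\ge0$.*

*(a) At most $1+4XM/P$ pairs $(m,\lambda)\in\mathcal M\times\mathbb Z$ satisfy $|\lambda|\le X$, $m\nmid\lambda$ and $\lambda\equiv mu\pmod P$.*

*(b) At most $C\frac\ell{\ln M}\big(1+M\sqrt{X/P}\big)$ primes $m\in\mathcal M$ satisfy $|m^{-1}u-w|_P\le X$.*

*Proof.* (a) The fractions $\lambda/m$ are reduced, hence distinct. For two such pairs, $\lambda m'-\lambda'm$ is a nonzero multiple of $P$. So the fractions are at least $P/M^2$ apart, and they lie in an interval of length $4X/M$.

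(b) If $X<1$ there is at most one solution, and if $X\ge P$ the bound is trivial. Otherwise, Dirichlet's approximation theorem gives an integer $1\le t\le\sqrt{P/X}$ with $|tw|_P\le\sqrt{PX}$.

For a solution $m$ we then have $|tm^{-1}u|_P\le2\sqrt{PX}$. So $m$ divides an integer that is congruent to $tu$ modulo $P$ and has absolute value at most $2M\sqrt{PX}\le P^2$. There are at most $1+4M\sqrt{X/P}$ such integers. None is zero, since $u$ is odd and $0<t<P$. Each has at most $2\ell/\ln(M/2)$ prime factors larger than $M/2$. ∎

**Lemma 5 (Interference is rare).** *There is $C_1=C_1(b)$ with the following property. Suppose $0<\alpha\le1$ and*
$$\frac{C_1k^2\ell^3}\alpha\le M\le\frac{\alpha^2K}{C_1k^3\ell^4}.$$
*Then for all $y$ and $w$, at most $|\mathcal M|/(16k)$ primes $m\in\mathcal M$ have $J_m(y,w)>\alpha/M$.*

*Proof.* Put $\Lambda=\sqrt{C_1}\,k\ell^2/\alpha$ and $X_\lambda=M/(\alpha|\lambda|)$. The number of such primes is at most $\sum_m\min\{1,MJ_m(y,w)/\alpha\}\le\Sigma_1+\Sigma_2$, where
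$$\Sigma_1=\frac M\alpha\sum_m\sum_{|\lambda|>\Lambda,\ m\nmid\lambda}\frac{g(\lambda m^{-1}y-w)}{|\lambda|},\qquad\Sigma_2=\sum_{|\lambda|\le\Lambda}\sum_m\min\{1,X_\lambda\,g(\lambda m^{-1}y-w)\}.$$
Here $m$ ranges over $\mathcal M$ and $\lambda$ over $U$.

*High harmonics.* Group the pairs in $\Sigma_1$ by $z=\lambda m^{-1}y\in\mathcal G$. For fixed $z$, apply Lemma 4(a) with $u=zy^{-1}$ on each range $X<|\lambda|\le2X$, where $X=2^l\Lambda<K$ and $l\ge0$. The sum of $1/|\lambda|$ over the group is at most
$$\sum_X\frac{1+8XM/P}X\le C\Big(\frac1\Lambda+\frac{M\ell}P\Big).$$
Summing against $g(z-w)$ gives
$$\Sigma_1\le C\frac{M\ell}\alpha\Big(\frac1\Lambda+\frac{M\ell}P\Big).$$

*Low harmonics.* For $X>0$ and $d\ge0$,
$$\min\Big\{1,\frac X{1+d}\Big\}\le\sum_{l\ge0}2^{1-l}\,\mathbf 1\{d\le2^lX\}.$$
By Lemma 4(b) with $u=\lambda y$, the inner sum of $\Sigma_2$ is at most $C(\ell/\ln M)(1+M\sqrt{X_\lambda/P})$. Hence
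$$\Sigma_2\le C\frac\ell{\ln M}\Big(\Lambda+M\sqrt{\frac{\Lambda M}{\alpha P}}\Big).$$

Since $M\ge C_1$, we have $|\mathcal M|\ge cM/\ln M$ for large $C_1$. Also $\ln M\le\ell$. Therefore
$$\frac{\Sigma_1+\Sigma_2}{|\mathcal M|}\le C\Big(\frac{\ell^2}{\alpha\Lambda}+\frac{M\ell^3}{\alpha P}+\frac{\ell\Lambda}M+\ell\sqrt{\frac{\Lambda M}{\alpha P}}\Big),$$
with $C$ independent of $C_1$. Each of the four terms is at most $C_1^{-1/4}/k$. Take $C_1$ large. ∎

### C. Proof of Theorem 1

At an admissible scale, put $\alpha=\varepsilon/(9s)$. If $C_0\ge81C_1$, then (2) implies the hypothesis of Lemma 5. Call $m$ *bad for $(y,w)$* if $J_m(y,w)>\alpha/M$. At the trivial scale (3) is an identity, and we call nothing bad.

Suppose $M$ is admissible and $m$ is bad for none of $(y,z_1),\dots,(y,z_k)$. By Lemma 3 and $kE\le sA$, the left side of (3) is at most
$$\big(CMs\ell/K+8s\alpha\big)A\le\varepsilon A$$
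for large $C_0$. Lemma 5 and a union bound over the $k$ paths prove (a).

For (b), let $\mu=n_0|\mathcal M|/K$. The size $|I_y|$ is binomial with mean $\mu$, so it falls below $\mu/2$ with probability at most $e^{-\mu/8}$. The number of $t\in I_y$ with $m_t(y)$ bad for $(y,w)$ is binomial with mean at most $\mu/(16k)$. It exceeds $\mu/(8k)$ with probability at most $e^{-\mu/(48k)}$.

There are at most $P^2$ of these events, and none involves the channel. With probability at least $1-\delta$, none occurs. Then, for every channel and every $y$, (3) fails for at most $\mu/8\le|I_y|/4$ indices. ∎

### D. Proof of Proposition 1

Let $H^*=\max_{z\in\mathcal G}|H_z|$.

**Step 1: $\|h\|_\infty^2\le32k^2\|h\|_2^2/N$.** This is trivial if $N\le32k^2$. Otherwise, let $d=\lfloor\bar N/k\rfloor\ge N/(4k)$. By a lemma of Halász (see [13, Section 1]), there is a polynomial $\varphi$ of degree at most $d$ with $\varphi(0)=1$, $\varphi(1)=0$ and $|\varphi|\le\exp(2/d)$ on the unit circle.

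Write $\prod_i\varphi(e(\theta_i)w)=\sum_lB_lw^l$. This polynomial has degree at most $\bar N$, and it satisfies $B_0=1$ and $\sum_lB_lh_{n+l}=0$. For $-\bar N\le n\le0$, Cauchy–Schwarz and Parseval give
$$|h_n|^2\le\big(\exp(4k/d)-1\big)\|h\|_2^2\le(8k/d)\|h\|_2^2 .$$
Reversing the array handles $n>0$.

**Step 2: $N\|h\|_\infty\le2^{10}k^4H^*$.** By Lemma 1, $|H_z|\le\sum_i\min\{H^*,8Eg(z-z_i)\}$. Parseval's identity and Minkowski's inequality give
$$K\|h\|_2^2=\sum_{z\in\mathcal G}|H_z|^2\le2k^2\int_0^\infty\min\{H^*,8E/t\}^2\,dt=32k^2EH^*.\tag{6}$$
Combining (6) with Step 1 proves the step.

Rounding gives $|Y(z)-H_z|\le(\pi/q)N\|h\|_\infty$. If $q\ge2^{13}k^4$, Step 2 then yields $A\ge H^*/2$, which proves the explicit bound. For general $b$, it remains to show that $A/H^*$ is bounded below for large $K$.

**Step 3: a limiting convolution equation.** Suppose not. Then there is a sequence of instances with $K\to\infty$, $H^*=1$ and $A\to0$. By Step 2 and (6), both $E$ and $\sum_z|H_z|^2$ stay bounded. In particular, the error term in (5) tends to zero.

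Let $\Gamma$ be the multiplicative group of fractions $u/v$, where $u\equiv v\equiv1\pmod4$ are signed integers. It is the free abelian group on the odd primes, each signed to be $1$ modulo $4$. Every element of $\Gamma$ defines an element of $\mathcal G$. Two distinct elements have distinct images once $P$ is large.

In each instance choose $z^*$ with $|H_{z^*}|=1$. Along a diagonal subsequence, $F(r)=\lim H_{rz^*}$ exists for every $r\in\Gamma$. Then $|F(1)|=1$ and $\sum_r|F(r)|^2<\infty$.

By Cauchy–Schwarz, the terms of (5) with $|\lambda|>\Lambda$ contribute at most a constant times $\Lambda^{-1/2}$, uniformly along the sequence. Taking the limit at $a=rz^*$ therefore gives
$$\sum_{\lambda\equiv1\ (q)}\frac{\chi(\lambda)}\lambda F(\lambda r)=0\qquad\text{for all }r\in\Gamma.\tag{7}$$

**Step 4: (7) forces $F=0$.** The dual of $\Gamma$ is an infinite torus, with one coordinate for each odd prime. On it, define the $L^2$ functions
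$$\hat F(\omega)=\sum_rF(r)\overline{\omega(r)},\qquad\Phi(\omega)=\sum_{\lambda\equiv1\ (q)}\frac{\chi(\lambda)}\lambda\,\omega(\lambda).$$
Equation (7) says that all Fourier coefficients of the integrable function $\hat F\Phi$ vanish. So $\hat F\Phi=0$ almost everywhere.

The partial sum $\Phi_\Lambda$ over $|\lambda|\le\Lambda$ is a polynomial in the coordinates with constant term $1$. Jensen's formula, applied one variable at a time, gives $\int\ln|\Phi_\Lambda|\ge0$. Since $\Phi_\Lambda\to\Phi$ in $L^2$, we get $\int\ln(|\Phi|+t)\ge0$ for every $t>0$. Letting $t\downarrow0$ shows that $\Phi\ne0$ almost everywhere. Hence $F=0$, which contradicts $|F(1)|=1$. ∎

### E. Regret Analysis

**Proof of Theorem 2.** Let $M'=\min\{\rho/20,M_{1/20}\}$. If $M'$ is admissible, then $K/|\mathcal M|\le C\ell K/M'$. If not, then $M'\le Ck^2s\ell^3$, so $K\le Ck^2s\ell^3K/M'$. In both cases
$$n_0\le Ck^3s\ell^3\big(K/\rho+k^3s^2\ell^4\big)\ln(PT).$$
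Exploration costs at most $\Delta n_0\lceil4000\sigma^2\rceil$.

Condition on probes satisfying Theorem 1(b) with $\delta=1/T$. The errors $\xi_t=\bar r_t-R(a_t)$ are independent, with variance at most $1/4000$. By Chebyshev's inequality, $|e^{\xi_t}-1|>1/20$ has probability at most $1/8$. By Hoeffding's inequality, this happens for a quarter or more of $I_y$ with probability at most $e^{-|I_y|/32}\le1/(KT)$.

So, outside an event of total probability $2/T$, for every $y$ more than half of the $t\in I_y$ satisfy both (3) and $|e^{\xi_t}-1|\le1/20$. For such $t$, put $m=m_t(y)\le\rho/20$. Assumption 1 and (3) give $\big|me^{R(a_t)}-|Y(y)|\big|\le A/10$. Hence
$$\big|me^{\bar r_t}-|Y(y)|\big|\le\frac A{10}+\frac{1.1A}{20}\le\frac A6 .$$
It follows that $\big|Z(y)-|Y(y)|\big|\le A/6$ for all $y$, and so $\max Z\in[5A/6,7A/6]$.

A maximizer of $R$ has $|Y|\ge A-2A/\rho\ge0.9A$, so it is shortlisted. Every shortlisted beam has $|Y|\ge5A/12-A/6=A/4$. By Lemma 2 there are $V\le Cs\ell^2$ such beams. By Assumption 1, each has reward gap at most $2$.

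On $V$ arms, the expected regret of MOSS is at most $39\sigma\sqrt{VT}$ plus the sum of the gaps [15, Theorem 9.1]. The failure event adds at most $2\Delta$. Summing these contributions proves the theorem. ∎

**Proof of Theorem 3.** We start with the standard least-squares bound, as in [1]. For a member of $\mathcal F$ with reward $R'$, let $f_t=R'(a_t)-R(a_t)$. The process
$$\exp\Big(\sum_{\tau\le t}\Big[\frac{f_\tau\eta_\tau}{2\sigma^2}-\frac{f_\tau^2}{8\sigma^2}\Big]\Big)$$
is a martingale with mean one. A least-squares fit satisfies $\sum f_\tau^2\le2\sum f_\tau\eta_\tau$. By Ville's inequality and a union bound, with probability at least $1-1/T$ every fit, at every time, satisfies
$$\sum_{\tau\le t}f_\tau^2\le\Xi:=8\sigma^2\ln(|\mathcal F|T).\tag{8}$$

Fix $\varepsilon\le1/20$. Use the scale $M_\varepsilon$ if it is admissible, and the trivial scale otherwise. Set
$$n_0=\Big\lceil\frac K{|\mathcal M|}\Big(C_0k\ln(PT)+\frac{4\Xi}{\varepsilon^2}\Big)\Big\rceil .$$
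In the first case $n_0=\tilde O(\varepsilon^{-4})$. In the second, the failure of (2) gives $K=\tilde O(\varepsilon^{-3})$, so $n_0=\tilde O(\varepsilon^{-5})$. With probability at least $1-2/T$, both (8) and the event of Theorem 1(b) hold. Assume that they do.

Consider a fit made at a time $t\ge n_0$, with response $Y'$ and peak $A'$. Put $\bar A=\max\{A,A'\}$. Suppose that $\big||Y'(y)|-|Y(y)|\big|\ge4\varepsilon\bar A$ for some $y$. For at least half of the $\tau\in I_y$, (3) holds for both channels with $m=m_\tau(y)$. For these indices, $m|Y(a_\tau)|$ and $m|Y'(a_\tau)|$ are at most $2\bar A$ and differ by at least $2\varepsilon\bar A$. So $|f_\tau|\ge\varepsilon$, and
$$\sum_\tau f_\tau^2\ge\frac{\varepsilon^2n_0|\mathcal M|}{4K}>\Xi .$$
This contradicts (8).

Hence $\big||Y'|-|Y|\big|\le4\varepsilon\bar A$ on all beams, which implies $\bar A\le5A/4$. The best beam of the fit therefore has $|Y|\ge(1-10\varepsilon)A$, and its gap is at most $20\varepsilon$.

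(a) The expected regret is at most $\Delta(n_0+2)+20\varepsilon T$. In general, take $\varepsilon=T^{-1/6}/20$. If $T\le K$, take $\varepsilon=T^{-1/5}/20$. The trivial scale then occurs only when $K=\tilde O(K^{3/5})$, that is, when $K=\tilde O(1)$. So $n_0=\tilde O(\varepsilon^{-4})$ at either scale.

(b) Take $\varepsilon=1/20$. Every greedy beam has $|Y|\ge A/2$, and Lemma 2 allows only $Cs\ell^2$ such beams. By (8) and self-identifiability, a suboptimal beam is never selected once it has been played more than $\Xi/\gamma^2$ times. The total is at most $n_0+Cs\ell^2(1+\Xi/\gamma^2)$. ∎

### F. Proof of Theorem 4

**Lemma 6 (Hidden peak).** *Let $R_0$ and $(R_z)_{z\in\mathcal G}$ be reward functions with $\max R_z\ge\max R_0+2$. Suppose that, for uniform $z$ and every beam $a$,*
$$\mathbb E_z\min\{1,(R_z(a)-R_0(a))^2\}\le p.$$
*Let $t_0=\min\{T,\lfloor\min\{1,\sigma^2\}/(4p)\rfloor\}$. Then every policy has expected regret at least $t_0/2$ under some $R_z$.*

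*Proof.* Let $S_z=\{a:|R_z(a)-R_0(a)|>1\}$. Under $R_z$, beams outside $S_z$ have gap at least $1$. Let $\tilde R_z$ equal $R_0$ on $S_z$ and $R_z$ elsewhere. The event that $S_z$ is avoided for $t_0$ rounds has the same probability under $R_z$ and $\tilde R_z$.

Under $R_0$, this event has probability at least $1-t_0p\ge3/4$, on average over $z$. The average divergence from $R_0$ to $\tilde R_z$ over $t_0$ rounds is at most $t_0p/(2\sigma^2)\le1/8$. By Pinsker's and Jensen's inequalities, the event has average probability at least $1/2$ under $R_z$. ∎

**Part (a), upper bound.** Combine Theorem 2, Proposition 1, the bound $\Delta\le\ln(1+2\rho)$ and the trivial bound $T\Delta$.

**Part (a), the term $N/\rho$.** Take $R_0\equiv\ln\nu$ and $h^z_n=\beta_ze(-nz/P)$, with $\beta_z>0$ chosen so that $A=\rho\nu$. Since $|Y(z)|\ge\beta_zN\cos(\pi/q)$, we have $\beta_z\le\sqrt2\rho\nu/N$.

Put $u_z=|Y(a)|/\nu$ for the channel $h^z$. Lemmas 1 and 2 give
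$$\mathbb E_zu_z\le\frac{C\rho}N\Big(\ell+\sum_{\lambda\in U}\frac1{|\lambda|}\sum_zg(\lambda a-z)\Big)\le\frac{C\rho\ell^2}N .$$
Also $0\le R_z(a)-R_0(a)\le u_z$ and $\min\{1,u_z^2\}\le u_z$. Since $\ln\rho\ge2$, Lemma 6 applies with $p=C\rho\ell^2/N$.

**Part (a), the term $\sqrt T$.** Let $Y_1$ and $Y_2$ be the responses of the channels $e(-n/P)$ and $(-1)^ne(-n/P)$. Since $Q(-t)=\overline{Q(t)}$, both are real. Since $Q(t+\frac12)=-Q(t)$, the shift $a\mapsto a+K$ exchanges them. Put $W=Y_1^2+Y_2^2$, $V=Y_1^2-Y_2^2$ and $W^*=\max W$.

At beam $a=1$, the phase error of antenna $n$ is at most $2\pi|n|/P$. So $Y_1(1)\ge(1-\pi^2/96)N$ and $W^*\ge0.8N^2$. The quantities $Y_1\pm Y_2$ are twice the sums over the even and odd antennas. Their squares are thus at most $(N+1)^2\le1.11N^2$, and they add up to $2W$. Hence $W^*\le1.11N^2$, and at a maximizer of $W$,
$$|V|=|Y_1+Y_2|\,|Y_1-Y_2|\ge0.49N^2\ge W^*/4.$$
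By the shift symmetry, $V$ takes both signs among the maximizers.

Let $\varepsilon=\min\{1,\sigma\}/(2\sqrt T)$ and $\beta=\rho\nu/\sqrt{W^*}$. Consider the two-path channels
$$h^\pm_n=\beta\,e(-n/P)\big(\sqrt{1\pm\varepsilon}+\jmath(-1)^n\sqrt{1\mp\varepsilon}\big).$$
They have $|Y^\pm|^2=\beta^2(W\pm\varepsilon V)$. Their squared peaks lie between $(1+\varepsilon/4)\rho^2\nu^2$ and $(1+\varepsilon)\rho^2\nu^2$, so both belong to the class.

Beams with $V\le0$ have gap at least $c\varepsilon$ under $h^+$. All other beams have gap at least $c\varepsilon$ under $h^-$. The two reward functions differ by at most $2\varepsilon$ everywhere. So the $T$-round laws have divergence at most $1/2$, and total variation distance at most $1/2$. The two expected regrets therefore sum to at least $c\varepsilon T/2$, which is of order $\sqrt T$. This also covers the case $t_0=0$ in the previous step.

**Part (b).** For $1\le r\le k$, define the cosine-window pattern
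$$\Psi_r(x)=\sum_n\big(1+e(n/N)\big)^{r-1}e(nx)=\sin(\pi Nx)\sum_{l=0}^{r-1}\binom{r-1}l\frac{(-1)^l}{\sin\pi(x+l/N)}.$$
Its translates are the exact responses of $r$-path channels. We may assume $N\ge k$, since (b) and (c) are otherwise vacuous for small $c$. Then $\Psi_r(0)=N$.

The last sum is a finite difference of $1/\sin\pi x$, of order $r-1$ and step $1/N$. For $\|x\|\ge2r/N$ it is $O(N^{1-r}\|x\|^{-r})$. Together with $|\Psi_r|\le2^{r-1}N$, this gives $|\Psi_r(x)|\le CN(1+N\|x\|)^{-r}$. Summing over the grid, for every $X\ge1$ and every beam $a$,
$$\mathbb E_z\min\Big\{1,\ \frac{X^2}{N^2}\Big|\Psi_r\Big(\frac{a-z}P\Big)\Big|^2\Big\}\le\frac{CX^{1/r}}N.\tag{9}$$

Take $H^z(x)=\beta\Psi_k(x-z/P)$, with $\beta>0$ chosen so that the peak over the codebook is $\rho\nu$. Then $\beta\le\rho\nu/N$. Apply Lemma 6 with $R_0\equiv\ln\nu$, using (9) with $X=\rho$.

**Part (c).** The two-path response $H^0(x)=\Psi_1(x)+\jmath\Psi_1(x-\frac1{2N})$ satisfies
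$$1=\sin^2(\pi Nx)+\cos^2(\pi Nx)\le|H^0(x)|^2\le2N^2 .$$
Put $H^z(x)=H^0(x)+\kappa_z\Psi_{k-2}(x-z/P)$, with $\kappa_z\in[15,16]$. For each beam, the values of $\kappa_z$ that give $|H^z|<|H^0|/(40K)$ form a set of length less than $1/K$. Choose $\kappa_z$ outside all $K$ of these sets, so that $\Delta=O(\log N)$.

Let $R_0=\ln|H^0|$ and $R_z=\ln|H^z|$. At beam $z$ we have $|H^z|\ge13N$, so $\max R_z\ge\max R_0+2$. Since $|H^0|\ge1$,
$$\min\{1,(R_z(a)-R_0(a))^2\}\le C\min\Big\{1,\Big|\Psi_{k-2}\Big(\frac{a-z}P\Big)\Big|^2\Big\}.$$
Lemma 6 and (9) with $X=N$ complete the proof. ∎
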